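# The Predicate Depth of Small Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

The predicate depth of a classifier is the smallest posterior probability of any of its predictions. For linear threshold functions in $\mathbb R^d$, a single hypothesis can be guaranteed depth $1/(d+1)$ and no more, while the Bayes vote has depth at least $1/2$. We ask how deep a majority vote of $k\le d$ hypotheses can be. We show that every posterior admits such a vote of depth $\Omega\big(k/(d\log(ed/k))\big)$, and that it can be found in polynomial time from samples of any posterior with a density. No vote can be guaranteed depth above $k/d$. When $k=d^\beta$ with $0<\beta<1$, the loss of a power of $\log d$ is unavoidable.

The main tool is a margin bound in which the squared norm of a linear function is replaced by its truncated second moment.

**Keywords:** classification, ensembles, predicate depth, centerpoints, radial isotropic position

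## 1. Introduction

Once a learner has formed a posterior $Q$ over a hypothesis class, it must choose a classifier to deploy. Gilad-Bachrach and Burges (2013) proposed to judge a classifier $h$ by its *predicate depth*,
$$D_Q(h)=\inf_x\ \Pr_{g\sim Q}[g(x)=h(x)].$$
They proved that, under every data distribution, the error of $h$ is at most $1/D_Q(h)$ times that of the Gibbs classifier. The Bayes vote has depth at least $1/2$, but it is costly to store and evaluate. For this reason they selected a single hypothesis, the deepest one.

This restriction can be expensive. For linear threshold functions in $\mathbb R^d$, a log-concave posterior has a hypothesis of depth $1/e$, but a general posterior may have none deeper than $1/(d+1)$. Suppose we can afford $k$ hypotheses. *How much depth does their majority vote buy?*

When $k$ is a large multiple of $d$, uniform convergence shows that $k$ draws from $Q$ have constant depth. Below the dimension, sampling fails: a vote of fewer than $d$ draws can have depth zero almost surely. For $k=o(d)$, we know of no earlier guarantee better than that of one hypothesis.

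We show that depth nevertheless grows almost linearly with $k$. Every posterior admits a vote of $k\le d$ hypotheses whose depth is at least of order $k/(d\log(ed/k))$. Each member is a weighted average of a group of draws. We also prove upper bounds. Together they show that the optimal depth is $k/(d\log^{\Theta(1)}d)$ for $k=d^\beta$, with $0<\beta<1$ fixed. We place the exponent of the logarithm between $1/5$ and $1$, but do not determine it.

Section 2 states the main theorem and proves the upper bounds. Section 3 presents and analyzes the algorithm, and Section 4 discusses earlier work. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

| Symbol | Description |
|---|---|
| $d,\ n$ | the dimension, and $n=d+1$ |
| $Q$ | a Borel probability measure on $\mathcal F=\mathbb R^d$ |
| $\mathrm{Maj}_E$ | the majority vote of $E=(f_1,\dots,f_k)$ |
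| $\Delta(k,d)$ | the depth that $k$ hypotheses can guarantee |
| $R_\nu(h)$ | the error $\Pr_{(x,y)\sim\nu}[h(x)\ne y]$ |
| $P,\ P_N$ | a distribution on unit vectors, and the empirical measure of $N$ independent draws from it |

Table 1: Notation.

## 2. The Depth of an Ensemble: Definitions and Properties

We use the linear threshold functions of Gilad-Bachrach and Burges (2013). An instance $x=(x_v,x_\theta)$ consists of a unit vector and an offset. A hypothesis $f\in\mathbb R^d$ predicts $f(x)=\mathrm{sign}(f\cdot x_v-x_\theta)$, where $\mathrm{sign}(0)=1$.

**Definition 1** *An ensemble of odd size $k$ is a tuple $E=(f_1,\dots,f_k)\in\mathcal F^k$. Its vote is $\mathrm{Maj}_E(x)=\mathrm{sign}\sum_j f_j(x)$. The guaranteed depth is*
$$\Delta(k,d)=\inf_Q\ \sup_{E\in\mathcal F^k}D_Q(\mathrm{Maj}_E).$$

The hypotheses that agree with the vote on an instance form an open or closed half-space containing most of the members. An open half-space can be shrunk to a closed one without losing a member. Hence
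$$D_Q(\mathrm{Maj}_E)=\inf\{Q(H): H\text{ is a closed half-space containing more than }k/2\text{ members}\}.\tag{1}$$
For $k=1$ this is the Tukey depth.

**Theorem 2 (Depth vs. Size)** *For every odd $k\le d$,*
$$\frac{c\,k}{d\log(ed/k)}\ \le\ \Delta(k,d)\ \le\ \min\left\{\frac{k+1}{2(d+1)},\ \frac{C\,k}{d\,\log^{1/5}\!\big(e\min\{k,d/k\}\big)}\right\}.$$

In particular, for $1/d\le\gamma\le c$, the number of hypotheses needed to guarantee depth $\gamma$ is between $\gamma d$ and $C\gamma d\log(1/\gamma)$. The theorem also gives a generalization bound.

**Conclusion 1** *For every $Q$ and odd $k\le d$, there is an ensemble $E$ of size $k$ such that, for all data distributions $\nu$,*
$$R_\nu(\mathrm{Maj}_E)\le C\,\frac dk\log\frac{ed}{k}\cdot \mathbb E_{g\sim Q}[R_\nu(g)].$$
*The statement is false with any factor smaller than $1/\Delta(k,d)$.*

**Proof** Combine Theorem 2 with the inequality $R_\nu(h)\le \mathbb E_{g\sim Q}[R_\nu(g)]/D_Q(h)$, which holds for every classifier $h$ (Gilad-Bachrach and Burges, 2013, Theorem 4). For the converse, concentrate $\nu$ on $(x,-h(x))$, where $x$ nearly attains the infimum defining $D_Q(h)$. ∎

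### 2.1 Votes of Gibbs Hypotheses Can Be Shallow

Let $Q$ be the law of $(t,t^2,\dots,t^d)$, with $t$ uniform on $[0,1]$. Take any odd $k<d$ and any members in the support of $Q$, with parameters $t_1,\dots,t_k$. The polynomial $-\prod_{j\le(k+1)/2}(t-t_j)^2$ has degree at most $d$, so it is the restriction of an affine function to the curve. The half-space where this function is nonnegative contains a majority of the members and has measure zero. Thus no method that only selects hypotheses from the support of $Q$ can prove Theorem 2.

### 2.2 Upper Bounds on the Depth

Fix a simplex in $\mathbb R^d$ with vertices indexed by $[n]$. We represent a hypothesis by its barycentric coordinates $f\in\mathbb R^n$, and an affine function by its values $w\in\mathbb R^n$ at the vertices. The value of $w$ at $f$ is then $w\cdot f$.

For the first bound, let $Q$ be uniform on the vertices. Let $B$ be the matrix whose rows are any $(k+1)/2$ members. The vector $B\mathbf 1$ is spanned by at most $(k+1)/2$ columns of $B$. Hence some $w$ with $Bw=0$ equals $-1$ outside those coordinates. The half-space $\{f:w\cdot f\ge0\}$ contains a majority of the members and at most $(k+1)/2$ vertices. This proves $\Delta(k,d)\le(k+1)/(2n)$.

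For the second bound, let $G$ be a graph on $[n]$ with $e(G)$ edges. Let $Q_G$ be uniform on the midpoints of the corresponding edges of the simplex. Given an ensemble, write $F_j\ne\emptyset$ for the set of nonzero coordinates of $f_j$, and put $F(Z)=\bigcup_{j\in Z}F_j$.

Consider the following elimination process. Initially all members are *live*, and $X$ always denotes the union of the live supports. A *move* chooses $a\in X$, pays the number of neighbors of $a$ in $X$, and removes every live member whose support contains $a$.

**Lemma 3** *If all members can be removed at total cost $p$, then $D_{Q_G}(\mathrm{Maj}_E)\le p/e(G)$.*

**Proof** Assume $p<e(G)$. Let $a_t$ be the vertex chosen in move $t$, and let $X_t$ be the set $X$ just before that move. Put $X_0=[n]$, and let the set following the last move be empty. For large $\theta$, define two vectors $w^+,w^-$ by
$$w^\pm(a_t)=\pm\theta^{-2t},\qquad w^\pm(a)=-\theta^{-2t-1}\ \text{ for all other }a\in X_t\setminus X_{t+1},\ t\ge0.$$
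A member removed in move $t$ is supported in $X_t$ and has a nonzero coordinate at $a_t$. For large $\theta$, this coordinate determines its sign, so $w^+$ and $w^-$ give it opposite signs. One of the two functions is therefore positive on a majority.

An edge midpoint has a nonnegative value only if its endpoint of larger absolute value is some $a_t$. Its other endpoint then lies in $X_t$, so move $t$ paid for the edge. Now apply (1). ∎

**Lemma 4** *Let $\ell$ be an integer larger than a suitable absolute constant, with $\ell^5\le\log\min\{k,n/k\}$. Put $b=480\ell^2$. There is a graph on $[n]$ with at least $\ell bn/4$ edges in which every ensemble of size $k$ can be removed at cost at most $21kb$.*

**Proof** Put $z=\min\{k,n/k\}^{1/2}$. Call a set of vertex pairs *admissible* if it has the form
$$\Gamma=\big\{\{a,a'\}:a\in F_j,\ a'\in F(Z_j)\text{ for some }j\in[k]\big\},$$
where the sets $F_j\subseteq[n]$ may be empty, each vertex lies in at most $\ell$ of them, $|F_j|\le\ell^2n/k$, and $Z_j\subseteq[k]$ has size at most $z$. We first find a graph with three properties:

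1. It has at least $\ell bn/4$ edges and maximum degree at most $4\ell b$.
2. Every nonempty set $X$ with $|X|\le n/(10\ell)$ spans fewer than $b|X|/2$ edges.
3. Every admissible set contains fewer than $12\ell n$ edges.

Include each edge independently with probability $\ell b/n$. Recall that a binomial variable of mean at most $\mu$ is at least $t$ with probability at most $(e\mu/t)^t$. Property 2 therefore fails with probability at most
$$\sum_{1\le x\le n/(10\ell)}\left[\frac{en}{x}\Big(\frac{e\ell x}{n}\Big)^{b/2}\right]^x\le\sum_{x\ge1}\left[e^2\ell\,(e/10)^{b/2-1}\right]^x .$$
This tends to zero as $\ell$ grows.

An admissible set has at most $\ell^3zn^2/k\le\ell^3n^2/\sqrt k$ pairs. It violates property 3 with probability at most $(40e\ell^5/\sqrt k)^{12\ell n}\le k^{-3\ell n}$. There are at most $(k+1)^{\ell n+zk}\le k^{2\ell n}$ admissible sets, so property 3 also holds with probability tending to one.

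Finally, delete all edges at vertices of degree above $4\ell b$. Given that an edge is present, it is deleted with probability at most $2(e/4)^{4\ell b}$. The original number of edges concentrates around $\ell b(n-1)/2$, so property 1 holds with probability tending to one. Deletion preserves the other properties. Fix a graph with all three.

Now consider any ensemble. While some vertex lies in more than $\ell$ live supports, make a move there. This takes at most $k/\ell$ moves and leaves supports of total size at most $\ell n$. With at most $k/\ell$ further moves, remove all members whose supports have size above $\ell^2n/k$. Let $J$ be the set of members now live.

Call $j\in J$ *trapped* if there is $Z_j\subseteq J$, with $|Z_j|\le z$, such that every $a\in F_j$ has more than $b$ neighbors in $F(Z_j)$. By property 3, the supports of trapped members cover at most $24\ell n/b=n/(20\ell)$ vertices.

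Suppose $j\in J$ is not trapped. We construct $M=\lceil z/(4\ell^2b)\rceil$ disjoint sets $Z^i\subseteq J$, each of size at most $4\ell^2b$, and vertices $a^i\in F_j$ such that
$$a^i\text{ has at most }b\text{ neighbors in }F(J\setminus Z^i).\tag{2}$$
The union $Z$ of the sets constructed so far has size at most $z$. Hence some $a^i\in F_j$ has at most $b$ neighbors in $F(Z)$. Let $Z^i$ consist of the members of $J$ whose supports contain a neighbor of $a^i$ outside $F(Z)$. This set is disjoint from $Z$, has size at most $4\ell^2 b$, and satisfies (2).

Mark each member of $J$ independently with probability $1/\ell$. Call an untrapped member *loose* if one of its sets $Z^i$ is entirely marked. Since $z\ge e^{\ell^5/2}$, an untrapped member fails to be loose with probability at most
$$\exp\big(-M\ell^{-4\ell^2b}\big)\le\ell^{-4}.$$
By Markov's inequality, some marking has at most $3k/\ell$ marked members, while the members that are neither trapped nor loose have total support size at most $3n/\ell^3\le n/(20\ell)$.

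Remove the marked members. We have now made at most $5k/\ell$ moves, at total cost at most $20kb$. By (2), each remaining loose member can be removed at cost at most $b$. After that $|X|\le n/(10\ell)$, and property 2 supplies moves of cost at most $b$ until no member is left. These last two stages cost at most $kb$ together. ∎

**Proof of the second upper bound in Theorem 2** Take $\ell=\lfloor\log^{1/5}\min\{k,n/k\}\rfloor$. If $\ell$ is large enough, Lemmas 3 and 4 give $\Delta(k,d)\le84k/(\ell n)$. Otherwise the claim follows from the first upper bound by adjusting $C$. ∎

## 3. Finding a Deep Ensemble

Call a distribution $P$ on unit vectors in $\mathbb R^n$ *spread* if $\mathbb E_P[uu^\top]\succeq I/(2n)$. Lift each hypothesis $g$ to $\hat g=(g,1)\in\mathbb R^n$. A finite set $T$ of more than $n$ hypotheses is in *general position* if any $n$ of its lifts are linearly independent. For such a set, Forster (2002) proved that there is an invertible matrix $A$ for which the vectors $A\hat g/\|A\hat g\|$, $g\in T$, have average outer product $I/n$. Our algorithm averages random groups of hypotheses in these coordinates.

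---

**Algorithm 1** Vote of Averages (VA)

**Inputs:** A set $T\subset\mathbb R^d$ in general position, and an odd integer $k\le d$.

**Output:** An ensemble $E=(f_1,\dots,f_k)$.

**Details:**

1. Find an invertible $A$ such that $u(g)=A\hat g/\|A\hat g\|$ has a spread distribution when $g$ is uniform on $T$. Put $\omega(g)=1/\|A\hat g\|$.
2. Put $m=\lceil K(n/k)\log(en/k)\rceil$, where $K$ is an absolute constant.
3. If $m\le n$, draw groups $G_1,\dots,G_k$ of $m$ hypotheses each, independently and uniformly from $T$ with replacement. Otherwise let every group be $T$.
4. Return $f_j=\sum_{g\in G_j}\omega(g)g\,\big/\sum_{g\in G_j}\omega(g)$ for $j=1,\dots,k$.

---

**Theorem 5 (The VA Theorem)** *Let $Q_T$ be uniform on $T$. For a suitable $K$, with probability at least $0.99$ the output satisfies*
$$D_{Q_T}(\mathrm{Maj}_E)\ge\frac1{32\min\{m,n\}}.$$

A fixed half-space of mass much smaller than $1/m$ misses most groups, and therefore most averages. The difficulty is to handle all half-spaces at once with fewer groups than dimensions. We first develop the required uniform bound.

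### 3.1 Uniform Convergence with a Truncated Norm

Fix a spread distribution $P$. For $v\in\mathbb R^n$, put
$$\rho(v)=\mathbb E_P\min\{(v\cdot u)^2,1\},\qquad \tau(v)=\mathbb E_P\min\{|v\cdot u|,1\}.$$
A VC bound charges $v$ a complexity of $n$, and a margin bound charges $\|v\|^2$. The next theorem charges $n\rho(v)$, which can be much smaller than both.

**Theorem 6 (Truncated Margin Bound)** *Let $N\ge n$, $1\le s\le N$ and $L=\log(eN/s)$. With probability at least $1-e^{-s}$, the following holds for all $v$ and both orderings $(P',P'')$ of $P$ and $P_N$:*
$$P'\{v\cdot u>2\}\le2P''\{v\cdot u>1\}+\frac CN\big(nL\rho(v)+L+s\big).$$

A vector with small $\rho(v)$ may be arbitrarily long. The key to the proof is that, with a probability that is not too small, it lies close to a random subspace of low dimension.

**Lemma 7** *For each integer $1\le r\le n$, there is a random subspace $U$ of dimension at most $8r$ such that every $v$ with $n\rho(v)\le r$ satisfies*
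$$\Pr\big[\mathrm{dist}(v,U)^2\le136r\big]\ge\tfrac12(r/n)^{34r}.$$

**Proof** If $r\ge n/8$, take $U=\mathbb R^n$. Otherwise put $\lambda=\log(n/r)$ and $t=\lceil16n\lambda\rceil\le17n\lambda$. Draw $u_1,\dots,u_t$ independently from $P$, and let $B=\sum_iu_iu_i^\top$. Let $U$ be spanned by the eigenvectors of $B$ with eigenvalue at most $\lambda$. If this space has dimension above $8r$, set $U=\{0\}$ instead.

Fix $v$, and let $S=\{u:|v\cdot u|>1\}$. Then $P(S)\le r/n<1/8$. All $t$ draws avoid $S$ with probability at least $e^{-2tr/n}\ge(r/n)^{34r}$. Condition on this event, so that the draws are independent with law $P(\cdot\mid S^c)$.

The matrix $\mathbb E_P[uu^\top1_S]$ has trace at most $r/n$, so at most $4r$ of its eigenvalues exceed $1/(4n)$. Hence, on a subspace $W$ of codimension at most $4r$, the conditional second moment is at least $I/(4n)$ as a quadratic form.

Let $X_i$ and $B_W$ be the compressions of $u_iu_i^\top$ and $B$ to $W$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb Ee^{-X_i}\preceq(1-1/(8n))I$. Applying the Golden–Thompson inequality $\mathrm{tr}\,e^{X+Y}\le\mathrm{tr}(e^Xe^Y)$ to one draw at a time gives
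$$\mathbb E\,\mathrm{tr}\,e^{-B_W}\le n\big(1-1/(8n)\big)^t\le ne^{-2\lambda}.$$
The expected number of eigenvalues of $B_W$ that are at most $\lambda$ is therefore at most $ne^{-\lambda}=r$. With probability at least $3/4$ there are at most $4r$ of them. By interlacing, $B$ then has at most $8r$ such eigenvalues.

Also, $\mathbb E[v^\top Bv]\le2t\rho(v)\le34r\lambda$. So $v^\top Bv\le136r\lambda$ with probability at least $3/4$. Both events hold with conditional probability at least $1/2$, and then $\lambda\,\mathrm{dist}(v,U)^2\le v^\top Bv\le136r\lambda$. ∎

We also use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). For a class $\mathcal H$ with growth function $\Pi$, and either ordering $(P',P'')$, they bound the probability that some $H\in\mathcal H$ has $P'(H)-P''(H)>\eta\sqrt{P'(H)}$ by $4\Pi(2N)e^{-N\eta^2/4}$. Define
$$Z=N\sup_{H\in\mathcal H}\max\{P(H)-2P_N(H),\ P_N(H)-2P(H)\}.$$
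Since $\eta\sqrt p\le(p+\eta^2)/2$, we get $\Pr[Z>t]\le8\Pi(2N)e^{-t/4}$ for $t>0$. Integration gives
$$\mathbb Ee^{Z/8}\le1+8\Pi(2N).\tag{3}$$

**Proof of Theorem 6** Fix $r\in\{1,\dots,n\}$, and put $\Lambda=r\log(eN/r)$. Independently of the sample and of each other, draw $U$ from Lemma 7 and $\xi\sim\mathcal N(0,\sigma^2I)$, where $\sigma^{-2}=8\log(2eN/r)$. Let $Z(U,\xi)$ be the variable $Z$ for the class
$$\big\{\{u:(z+\xi)\cdot u>3/2\}:z\in U\big\}.$$
These are positivity sets of functions from a linear space of dimension at most $8r+1$, which bounds their VC dimension. Sauer's lemma and (3) give $\mathbb Ee^{Z(U,\xi)/8}\le e^{C\Lambda}$ for each $(U,\xi)$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-s-r}$ the sample satisfies
$$\mathbb E_{U,\xi}\,e^{Z(U,\xi)/8}\le e^{C\Lambda+s+r}.\tag{4}$$
Thus (4) holds for all $r$ with probability at least $1-e^{-s}$. Fix such a sample.

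Given $v$, take $r=\max\{1,\lceil n\rho(v)\rceil\}$. Define the symmetric set
$$\mathcal K=\big\{\zeta\in\mathbb R^n:(P+P_N)\{u:|\zeta\cdot u|>1/2\}\le4r/N\big\}.$$
For every unit vector $u$ we have $\Pr[|\xi\cdot u|>1/2]\le r/N$. Hence $\Pr[\xi\in\mathcal K]\ge1/2$. By symmetry, for every vector $a$,
$$\Pr[\xi-a\in\mathcal K]=e^{-\|a\|^2/(2\sigma^2)}\,\mathbb E\big[1_{\mathcal K}(\xi)\cosh(a\cdot\xi/\sigma^2)\big]\ge\tfrac12e^{-\|a\|^2/(2\sigma^2)}.$$
Let $z$ be the projection of $v$ onto $U$, and apply this bound with $a=v-z$. Together with Lemma 7, it shows that $\zeta=z+\xi-v$ belongs to $\mathcal K$ with probability at least $e^{-C\Lambda}$. By (4), some pair $(U,\xi)$ has both $\zeta\in\mathcal K$ and $Z(U,\xi)\le C(\Lambda+s)$.

For this pair, let $H=\{u:(z+\xi)\cdot u>3/2\}$. Outside the set $\{|\zeta\cdot u|>1/2\}$ we have
$$\{v\cdot u>2\}\subseteq H\subseteq\{v\cdot u>1\}.$$
Therefore
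$$P'\{v\cdot u>2\}\le2P''\{v\cdot u>1\}+\frac{Z(U,\xi)+8r}{N}.$$
Finally, $r\le\Lambda=rL+r\log(s/r)\le rL+s$ and $r\le n\rho(v)+1$. ∎

Integrating over the margin costs no further logarithm. Let $\phi(y)=\min\{\max\{y,0\},1\}$.

**Corollary 8** *There is an absolute constant $C_0\ge1$ such that, on the event of Theorem 6, for all $v$ and both orderings,*
$$\mathbb E_{P'}\phi(v\cdot u)\le4\,\mathbb E_{P''}\phi(v\cdot u)+\frac{C_0}N\big(nL\tau(v)+L+s\big).$$

**Proof** Apply Theorem 6 to $2v/h$ and integrate over $h\in(0,1)$. For every real $y$,
$$\int_0^1 1_{y>h}\,dh=\phi(y),\qquad\int_0^1 1_{y>h/2}\,dh\le2\phi(y),\qquad\int_0^1\min\{4y^2/h^2,1\}\,dh\le4\min\{|y|,1\}.$$
These three facts give the claim. ∎

### 3.2 Analysis of the Algorithm

We measure a half-space at the scale of its median group. The groups below the median will show that its complexity is small. The groups above the median will then show that its mass is large.

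**Proof of the VA Theorem (Theorem 5)** Let $P$ be the law of $u(g)$ for $g\sim Q_T$. Write a closed half-space as $H=\{g:w\cdot\hat g\ge0\}$, and put $v=A^{-\top}w$. Then $v\cdot u(g)=\omega(g)\,w\cdot\hat g$. Hence
$$Q_T(H)=P\{v\cdot u\ge0\},\qquad f_j\in H\iff\sum_{g\in G_j}v\cdot u(g)\ge0.$$

Suppose first that $m>n$. If $H$ contains the common value of the members, then $\mathbb E_P[v\cdot u]\ge0$. Normalizing $\|v\|=1$, we obtain
$$\frac1{2n}\le\mathbb E_P(v\cdot u)^2\le\mathbb E_P|v\cdot u|\le2\,\mathbb E_P(v\cdot u)_+\le2Q_T(H),$$
which suffices.

Now suppose $m\le n$, so that $k\ge K\log(en/k)$. Put $\varepsilon=1/(600C_0^2)$ and $L=\log(em/\varepsilon)$. For a large enough absolute constant $K$,
$$L\le\big(\log(2eK/\varepsilon)+2\big)\log(en/k)\le\varepsilon K\log(en/k).$$
It follows that
$$nL\le\varepsilon km,\qquad L\le\varepsilon k,\qquad m\ge1/\varepsilon.\tag{5}$$

Let $q=\lceil k/4\rceil$. Apply Corollary 8 to the union of every collection of $q$ groups, with $N=qm$ and $s=2k$. Apply it also to the whole sample, with $N=km$ and $s=\varepsilon k$. By (5), its hypotheses hold in each case, and the logarithm in its error term is at most $L$. Since $\varepsilon k\ge L\ge\log(e/\varepsilon^2)$, the total failure probability is at most $2^ke^{-2k}+e^{-\varepsilon k}<0.01$. Assume that all these applications succeed.

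Let $H$ contain at least $(k+1)/2\ge2q-1$ members. For each of them, put
$$p_j=\sum_{g\in G_j}(v\cdot u(g))_+.$$
Since $f_j\in H$, we have $\sum_{g\in G_j}|v\cdot u(g)|\le2p_j$. Let $p$ be the $q$-th smallest of these numbers. Suppose for now that $p>0$, and rescale $v$ so that $p=1$.

Take $q$ of these groups with $p_j\le1$. On their union, the average of $|v\cdot u|$ is at most $2/m$. Add the inequalities of Corollary 8 for $v$ and $-v$, with $P'=P$. Using (5), we get
$$\tau(v)\le\frac8m+\frac{8C_0}{km}\big(nL\tau(v)+L+2k\big)\le\frac{\tau(v)}2+\frac{32C_0}m.$$
Thus
$$\tau(v)\le64C_0/m.\tag{6}$$

At least $q$ groups have $p_j\ge1$. Each of them satisfies $\sum_{g\in G_j}\phi(v\cdot u(g))\ge1$. Corollary 8 on the whole sample, together with (5) and (6), gives
$$\frac1{4m}\le4\,\mathbb E_P\phi(v\cdot u)+\frac{C_0}{km}\big(nL\tau(v)+L+\varepsilon k\big)\le4Q_T(H)+\frac{66C_0^2\varepsilon}m.$$
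The last term is less than $1/(8m)$, so $Q_T(H)\ge1/(32m)$.

If $p=0$, then $v\cdot u$ vanishes on $q$ entire groups. The derivation of (6) then applies to $tv$ for every $t>0$. Letting $t\to\infty$ gives $P\{v\cdot u\ne0\}\le64C_0/m\le1/2$, so $Q_T(H)\ge1/2$. By (1), the proof is complete. ∎

**Proof of the lower bound in Theorem 2** Choose a closed ball of positive radius and $Q$-measure at least $1/2$. Let $Q'$ be $Q$ conditioned on this ball. Choose finite subsets $T_i$ of the ball, in general position, such that $Q_{T_i}\to Q'$ weakly. Theorem 5 gives ensembles $E_i$ in the ball with depth at least $1/(32m)$ under $Q_{T_i}$. Pass to a subsequence converging to an ensemble $E$.

Let a closed half-space $H$ contain a majority of $E$. For every $\eta>0$, its closed $\eta$-neighborhood $H_\eta$ contains a majority of $E_i$ for large $i$. By the portmanteau theorem, $Q'(H_\eta)\ge\limsup_i Q_{T_i}(H_\eta)\ge1/(32m)$. Letting $\eta\to0$ gives
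$$Q(H)\ge\frac1{64m}\ge\frac{ck}{d\log(ed/k)}.\qquad∎$$

### 3.3 Implementation Issues

Suppose that $Q$ has a density and that we can sample from it. Let $T$ consist of $Cn^3$ independent draws, which are almost surely in general position. With probability at least $0.99$, the measures $Q$ and $Q_T$ differ by at most $1/(64n)$ on every half-space (Vapnik and Chervonenkis, 1971). By Theorem 5 and (1), the output then has depth at least $1/(64\min\{m,n\})$ under $Q$, with overall probability at least $0.98$.

Only the weights in step 1 require substantial computation. Polynomial-time algorithms for approximate Forster transforms are known (Diakonikolas et al., 2023). The version in Dutta and Dutta (2026, Lemma 12) uses polynomially many arithmetic operations. It returns a nonzero subspace $V$ containing at least a $\dim V/n$ fraction of the vectors, and a transform that makes those vectors spread within $V$. General position forces $V=\mathbb R^n$. Hence Algorithm 1 uses $\mathrm{poly}(d)$ samples and arithmetic operations. It needs no instances, labeled or unlabeled.

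## 4. Relation to Previous Work

We first compare Theorem 2 with other results on depth, and then credit the ideas used in its proof.

### 4.1 Depth with Several Points

The centerpoint theorem of Rado (1946) gives $\Delta(1,d)=1/(d+1)$. Pilz and Schnider (2018) extended it to $k$ points, requiring a half-space that contains $j$ of them to have mass at least $\alpha_j$. They assume that the $\alpha_j$ are nondecreasing and that $(d-1)\alpha_k+\alpha_i+\alpha_j\le1$ whenever $i+j\le k+1$. This forces $\alpha_{(k+1)/2}\le1/(d+1)$, so their guarantee for a majority is that of one point. Theorem 2 improves it by a factor of order $k/\log(ed/k)$. Sampling (Vapnik and Chervonenkis, 1971) gives depth $1/2-O(\sqrt{d/k})$, which is informative only above the dimension.

Bukh et al. (2010) and Magazinov and Pór (2018) studied deep flats, for which only half-spaces containing the entire flat are considered. Our requirement is stronger. By (1), *every* majority of a deep ensemble spans a deep flat, and half-spaces that cut these flats must also be controlled.

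### 4.2 Methods for Computing Deep Points

Cherapanamjeri (2024) introduced radial isotropic position into centerpoint algorithms. Dutta and Dutta (2026) showed that lifting the points, applying Forster's transform and taking one weighted mean gives depth of order $1/d$. Our weights, and the argument for the case $m>n$, are theirs. Averaging within groups and then voting is the median-of-means principle (see Lugosi and Mendelson, 2019). There it controls the distance to a mean under moment assumptions. Here it controls depth for an arbitrary distribution.

### 4.3 Margin Bounds and Sparsification

The Gaussian perturbation in Theorem 6 follows the PAC-Bayesian approach to margins of Langford and Shawe-Taylor (2002). The trace estimate in Lemma 7 is the method of Ahlswede and Winter (2002). Conditioning a sample to avoid a small set follows the cut-counting argument of Karger (1993), which Khanna et al. (2024) extended to linear codes. Hopkins et al. (2020) used samples of small-margin points to reduce dimension in point location.

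Sampling bounds for truncated losses appear in Clarkson et al. (2019) and Jambulapati et al. (2024). Our application needs bounds that distinguish the two signs, use only $O(d\log(ed/k))$ draws, and hold for exponentially many subsamples at once. Corollary 8 provides these.

## 5. Discussion

We studied the range between selecting one hypothesis and keeping the whole posterior. For linear threshold functions, each member of an ensemble buys depth $1/d$, up to a logarithmic factor, until the depth is constant. In particular, for every fixed $\beta>0$, about $\beta d$ hypotheses suffice to come within a constant factor of the Gibbs error, for any posterior and all data distributions at once.

Two gaps remain. The power of the logarithm is undetermined, and for $k=O(\log d)$ our lower bound does not improve on a single hypothesis. In particular, we do not know the asymptotic value of $d\,\Delta(3,d)$.

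## References

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48, 2002.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

B. Bukh, J. Matoušek, and G. Nivasch. Stabbing simplices by points and flats. *Discrete & Computational Geometry*, 43, 2010.

Y. Cherapanamjeri. Computing approximate centerpoints in polynomial time. In *FOCS*, 2024.

K. L. Clarkson, R. Wang, and D. P. Woodruff. Dimensionality reduction for Tukey regression. In *ICML*, 2019.

I. Diakonikolas, C. Tzamos, and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In *STOC*, 2023.

K. Dutta and S. Dutta. Centerpoints, Tverberg partitions and colorful choices via Forster decomposition. arXiv:2612.19446, 2026.

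J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

R. Gilad-Bachrach and C. J. C. Burges. Classifier selection using the predicate depth. *Journal of Machine Learning Research*, 14:3591–3618, 2013.

M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. In *FOCS*, 2020.

A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. In *STOC*, 2024.

D. R. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. In *SODA*, 1993.

S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. In *SODA*, 2024.

J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NIPS*, 2002.

G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *The Annals of Statistics*, 47, 2019.

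A. Magazinov and A. Pór. An improvement on the Rado bound for the centerline depth. *Discrete & Computational Geometry*, 59, 2018.

A. Pilz and P. Schnider. Extending the centerpoint theorem to multiple points. arXiv:1810.10231, 2018.

R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 21, 1946.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.
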